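\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A determinant proof of the regret bound\\ on amortized search spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fauvel et al.\ showed that GP-UCB with a pulled-back Mat\'ern-$\nu$ kernel has
optimization error $\widetilde O(n^{-\nu/(2\nu+\rho)})$ on a $\rho$-dimensional
amortized search space. Their proof uses Sobolev traces, eigenvalue asymptotics on
manifolds, and an unverified assumption on Mercer eigenfunctions. We give a short
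proof from first principles. By the pigeonhole principle, among any $m$ designs
there is one whose value is well predicted by the others. Gram determinants
therefore decay factorially, and summing principal minors bounds the information
gain. No eigenvalues or low-rank approximations are needed. The proof also removes
the eigenfunction assumption and a logarithmic factor, and replaces the smoothness
of the search space by a covering condition.
\end{abstract}

\section{Introduction}

Let $U$ be an unknown utility on a design space $\cD\subseteq\R^D$. Bayesian
optimization (BO) uses noisy evaluations of $U$ to look for
\begin{equation}
  x^\star\in\argmax_{x\in\cD}U(x).
\end{equation}
The BOASS method of \citet{fauvel} confines this search to the image $\cM$ of a
network trained to solve a simulated version of the problem. Their main result
(Propositions~1 and~2 of their paper) bounds the regret by two bias terms plus an
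optimization error whose exponent involves $\rho=\dim\cM$ in place of $D$.

The difficult step is to bound the information gain
$\frac12\log\det(I+\sigma_\epsilon^{-2}K)$, where $K$ is the Mat\'ern Gram matrix
of $n$ arbitrary points of $\cM$. Existing arguments work with the spectrum of $K$
or of an integral operator. We work with the principal minors of $K$. Those of
order $m$ are at most $C^m/(m!)^{2\nu/\rho}$, and there are at most $n^m/m!$ of
them. Comparing their sum with the exponential series gives the result.

This note makes two contributions:
\begin{itemize}
  \item We prove both propositions of \citet{fauvel} in full, including the GP-UCB
  step. Beyond linear algebra and calculus, we use only Gaussian conditioning, the
  Gaussian tail bound, and the formula for the Mat\'ern spectral density.
  \item The same proof gives information gain $O(n^{\rho/(2\nu+\rho)})$, with no
  logarithm and no eigenfunction assumption, for every $\nu>0$ and every set with
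  covering numbers $O(h^{-\rho})$.
\end{itemize}

Section~\ref{sec:related} compares the argument with earlier ones,
Section~\ref{sec:setting} fixes notation, Section~\ref{sec:regret} states the
results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in
Appendix~\ref{app:proofs}, with the new step in Appendix~\ref{app:gain}.

\section{Related Work}
\label{sec:related}

\paragraph{Information gain from Mercer expansions.}
\citet{srinivas} reduced the regret of GP-UCB to the maximum information gain, and
\citet{vakili} bounded the latter through Mercer eigenvalues, assuming uniformly
bounded eigenfunctions. \citet{fauvel} apply these two results. To obtain the
eigenvalues, they identify the native space of the restricted kernel with a Sobolev
space on $\cM$ \citep[Proposition~27]{rosa} and invoke spectral asymptotics for
that space. The eigenfunction bound remains a hypothesis of their result.

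\paragraph{Information gain from low-rank approximation.}
On full-dimensional domains this hypothesis is known to be unnecessary.
\citet{janz} obtain the sharp Mat\'ern rate on cubes. They derive a low-rank
approximation from a Sobolev sampling inequality, bound the effective dimension,
optimize the rank, and integrate over the noise level. \citet{wangzhang} bound
local log-determinants by expanding Fourier features. The closest argument, and the
most elementary one we know, is that of \citet[Appendix~D.2]{wang} for Euclidean
balls. It interpolates Fourier features by tensor polynomials on small cells, turns
the error into eigenvalue bounds by interlacing and a trace estimate, and sums the
contributions of the eigenvalues. We expect that it extends to $\cM$ by keeping
only the cells that meet $\cM$. Our proof shares its Taylor estimate for the
exponential, a classical device in kernel interpolation \citep{wu}, and avoids the
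other steps. It has no interpolation nodes or stability bound for their weights, no
approximating kernel, no eigenvalue inequality, and no rank to balance against $n$.

\paragraph{Determinants of smooth kernels.}
The idea of expanding a determinant in principal minors, and using the regularity
of the kernel to make them factorially small, goes back to \citet{fredholm}; see
also \citet{hille}. Recently, \citet{gilles} used local interpolation residuals to
bound determinants in the analysis of pivoted LU. Covering numbers have been used
to control eigenvalues of positive definite kernels \citep{cobos} and Kolmogorov
widths \citep{takhanov}. Our contribution is to apply Fredholm's scheme to the
information gain, with a pigeonhole bound on the minors that holds for arbitrary
configurations of points.

\section{Setting}
\label{sec:setting}

\paragraph{Search space and regret.}
Let $\Phi\subset\R^p$ be the set of simulator parameters. Two fixed maps
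$\cE^\star,\cE_w:\Phi\to\cD$ give the exact simulator-optimal design and its
learned approximation. Their images are $\cM^\star$ and $\cM$. As in
\citet{fauvel}, the maxima below are assumed to be attained. Put
\[
  \Delta_{\cM}=U(x^\star)-\max_{\cM}U,\qquad
  \Delta_{\mathrm{model}}=U(x^\star)-\max_{\cM^\star}U .
\]
For queries $\phi_t\in\Phi$ with designs $x_t=\cE_w(\phi_t)$, define
\[
  r_n=U(x^\star)-\max_{t\le n}U(x_t),\qquad
  r_n^{\cM}=\max_{\cM}U-\max_{t\le n}U(x_t),\qquad
  R_n^{\cM}=\sum_{t=1}^n\Big(\max_{\cM}U-U(x_t)\Big).
\]

\paragraph{Surrogate and acquisition.}
Let $k_{\cD}$ be a positive semidefinite kernel with $k_{\cD}(x,x)\le\kappa$ for
some $\kappa>0$, and write $K(x_{1:m})=[k_{\cD}(x_i,x_j)]_{i,j\le m}$. The
surrogate for $g=U\circ\cE_w$ is a centered Gaussian process (GP) with kernel
$k_{\mathrm{pb}}(\phi,\phi')=k_{\cD}(\cE_w(\phi),\cE_w(\phi'))$ and noise variance
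$\sigma_\epsilon^2>0$. Its posterior mean and variance after $t$ observations are
$\mu_t$ and $\sigma_t^2$. GP-UCB takes $\phi_t$ to be a maximizer of
$\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ on $\Phi$. The maximum information gain,
with repeated points allowed, is
\[
  \gamma_n=\gamma_n(\cM;k_{\cD})
  =\sup_{x_{1:n}\in\cM^n}\tfrac12\log\det\big(I+\sigma_\epsilon^{-2}K(x_{1:n})\big).
\]

\section{Regret analysis}
\label{sec:regret}

We keep the numbering of the propositions and assumptions of \citet{fauvel}. The
first statement isolates the bias.

\begin{proposition}
\label{prop:bias}
Suppose that:
\begin{itemize}
  \item[(A1)] $U$ is $L_U$-Lipschitz for a metric $\delta$ on $\cD$;
  \item[(A2)] some maximizer $\phi^\circ$ of $U\circ\cE^\star$ satisfies
  $\delta(\cE_w(\phi^\circ),\cE^\star(\phi^\circ))\le\varepsilon_{\mathrm{am}}$.
\end{itemize}
Then $\Delta_{\cM}\le r_n\le
\Delta_{\mathrm{model}}+L_U\varepsilon_{\mathrm{am}}+r_n^{\cM}$.
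\end{proposition}

See Appendix~\ref{app:bias} for the proof. The second statement controls
$r_n^{\cM}$.

\begin{proposition}
\label{prop:online}
Suppose that:
\begin{itemize}
  \item[(A3)] $\Phi$ is compact and convex, and lies in an axis-parallel cube of
  side $\ell>0$;
  \item[(A4)] $g\sim\mathcal{GP}(0,k_{\mathrm{pb}})$, and there are $a,b>0$ with
  $\Pr(\sup_\Phi|\partial_jg|>L)\le ae^{-(L/b)^2}$ for all $L>0$ and $j\le p$;
  \item[(A5)] $y_t=g(\phi_t)+\epsilon_t$, where the $\epsilon_t$ are i.i.d.\
  $\mathcal N(0,\sigma_\epsilon^2)$ and independent of $g$.
\end{itemize}
Fix $\eta\in(0,1)$ and run GP-UCB with the sequence of \citet{srinivas},
\[
  \beta_t=2\log\frac{2\pi^2t^2}{3\eta}+2p\log(Bt^2),
  \qquad B=p\ell b\sqrt{\log(4pa/\eta)},
\]
reading any negative value as $0$. With probability at least $1-\eta$, for all
$n\ge1$,
\begin{equation}
\label{eq:ucb}
  r_n^{\cM}\le\frac{R_n^{\cM}}n\le\sqrt{\frac{C_1\beta_n\gamma_n}{n}}+\frac4n,
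  \qquad C_1=\frac{8\kappa}{\log(1+\kappa/\sigma_\epsilon^2)} .
\end{equation}
Consider also the assumptions:
\begin{itemize}
  \item[(A6$'$)] there are $H,\rho>0$ such that, for each $h\in(0,H]$, $\cM$ is
  covered by at most $(H/h)^\rho$ sets of Euclidean diameter at most $h$;
  \item[(A7)] $k_{\cD}$ is the restriction of a Mat\'ern-$\nu$ kernel on $\R^D$,
  with $\nu>0$.
\end{itemize}
These two alone imply that, for a constant $C$ depending only on $H$, $\rho$ and
the kernel,
\begin{equation}
\label{eq:gain}
  \gamma_n\le\frac{2\nu+\rho}{2\rho}
  \left(\frac{Cn}{\sigma_\epsilon^2}\right)^{\rho/(2\nu+\rho)}
  \qquad\text{for all }n\ge1.
\end{equation}
Hence, under all five assumptions and with probability at least $1-\eta$,
\begin{equation}
\label{eq:rate}
  r_n^{\cM}\le\frac{R_n^{\cM}}n=O\big(n^{-\nu/(2\nu+\rho)}\sqrt{\log n}\big).
\end{equation}
\end{proposition}

We prove \eqref{eq:ucb} in Appendix~\ref{app:ucb} and \eqref{eq:gain} in
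Appendix~\ref{app:gain}. They give \eqref{eq:rate} because $\beta_n=O(\log n)$.
When the hypotheses of both propositions hold, we obtain on the same event
\begin{equation}
\label{eq:total}
  \Delta_{\cM}\le r_n\le\Delta_{\mathrm{model}}+L_U\varepsilon_{\mathrm{am}}
  +O\big(n^{-\nu/(2\nu+\rho)}\sqrt{\log n}\big).
\end{equation}

These statements contain those of \citet{fauvel}. Their assumption (A6), that $\cM$
is a smooth compact $\rho$-dimensional submanifold without boundary, implies
(A6$'$); see Appendix~\ref{app:cover}. Their assumption (A8) on eigenfunctions is
not needed. The rate for unrestricted search on a compact convex $\cD$, with which
they compare, is the case $\Phi=\cD$, $\cE_w=\mathrm{id}$, $\rho=D$.

\section{Discussion}
\label{sec:discussion}

A low-rank approximation has to predict the process at every point from features
chosen in advance, and so it needs a stable approximation scheme. To bound a
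determinant, it is enough to predict one of the given points from the others, and
we are free to choose which. Choosing the point with the largest coefficient in a
linear dependence makes every weight at most $1$ in modulus, however degenerate the
configuration. This is why the geometry of $\cM$ enters only through a count of
cells.

The order in \eqref{eq:gain} cannot be improved in general, since for a flat
$\rho$-dimensional cube it matches the lower bound of \citet{janz}. We do not claim
that the regret rate is optimal: \citet{iwazaki} obtains faster rates on cubes for
sufficiently smooth kernels. The constant $C$ may depend on $D$, although the
exponent does not. As in the original result, the hyperparameters are fixed and
(A4) is assumed.

\appendix

\section{Proofs of the regret bounds}
\label{app:proofs}

We use twice the ``base times height'' formula for Gram determinants. For centered,
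jointly Gaussian variables $Z_1,\dots,Z_m$, possibly degenerate, it reads
\begin{equation}
\label{eq:gram}
  \det\Cov(Z_1,\dots,Z_m)=\Var(Z_1\mid Z_2,\dots,Z_m)\,\det\Cov(Z_2,\dots,Z_m).
\end{equation}
The conditional variance is the minimum of $\Var(Z_1+\sum_{j\ge2}c_jZ_j)$ over real
$c_j$. An empty determinant equals $1$.

\subsection{Bias terms}
\label{app:bias}

The argument for Proposition~\ref{prop:bias} is that of \citet{fauvel}. By
definition, $r_n=\Delta_{\cM}+r_n^{\cM}$ and $r_n^{\cM}\ge0$. By (A1) and (A2),
\[
  \max_{\cM}U\ge U(\cE_w(\phi^\circ))
  \ge U(\cE^\star(\phi^\circ))-L_U\varepsilon_{\mathrm{am}}
  =\max_{\cM^\star}U-L_U\varepsilon_{\mathrm{am}},
\]
so $\Delta_{\cM}\le\Delta_{\mathrm{model}}+L_U\varepsilon_{\mathrm{am}}$. \qed

\subsection{From regret to information gain}
\label{app:ucb}

We prove \eqref{eq:ucb} by the standard argument of \citet{srinivas}, included for
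completeness. Its first inequality holds because a minimum is at most an average.

Apply (A4) with $L=B/(p\ell)$. By a union bound and convexity, outside an event of
probability at most $\eta/4$ we have
$|g(\phi)-g(\phi')|\le(B/\ell)\|\phi-\phi'\|_\infty$ on $\Phi$. A round with
$Bt^2<1$ then has regret at most $B<t^{-2}$. For any other round, cut the cube into
$\lfloor Bt^2\rfloor^p$ equal subcubes, and let $G_t$ consist of one fixed point of
$\Phi$ from each subcube meeting $\Phi$. Since $\lfloor Bt^2\rfloor\ge Bt^2/2$, the
Lipschitz bound gives $\max_\Phi g\le\max_{G_t}g+2t^{-2}$.

Given the first $t-1$ observations, $\phi_t$ is determined and
$g(\phi)\sim\mathcal N(\mu_{t-1}(\phi),\sigma_{t-1}^2(\phi))$. A standard normal
$Z$ satisfies $\Pr(|Z|>u)\le e^{-u^2/2}$. So the bound
\[
  |g-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}\quad\text{on }G_t\cup\{\phi_t\}
\]
fails with probability at most $2(Bt^2)^pe^{-\beta_t/2}=3\eta/(\pi^2t^2)$. These
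probabilities sum to at most $\eta/2$. Put $v_t=\sigma_{t-1}^2(\phi_t)$. When none
of the bounds fails, the choice of $\phi_t$ gives
\[
  \max_{G_t}g\le\mu_{t-1}(\phi_t)+\sqrt{\beta_tv_t}\le g(\phi_t)+2\sqrt{\beta_tv_t}.
\]
Now $\max_\Phi g=\max_{\cM}U$ and $\beta_t$ is nondecreasing. By Cauchy--Schwarz,
with probability at least $1-\eta$ and for all $n$,
\[
  R_n^{\cM}\le\sum_{t\le n}\big(2t^{-2}+2\sqrt{\beta_tv_t}\big)
  \le4+2\Big(n\beta_n\sum_{t\le n}v_t\Big)^{1/2}.
\]
The $v_t$ depend only on the query points, whose Gram matrix under
$k_{\mathrm{pb}}$ is $K(x_{1:n})$. Treat these points as fixed. Iterating
\eqref{eq:gram} for the noisy observations gives
$\prod_{t\le n}(\sigma_\epsilon^2+v_t)=\det(\sigma_\epsilon^2I+K(x_{1:n}))$. As
$0\le v_t\le\kappa$, concavity of the logarithm yields
\[
  \frac{\log(1+\kappa/\sigma_\epsilon^2)}{\kappa}\sum_{t\le n}v_t
  \le\sum_{t\le n}\log(1+v_t/\sigma_\epsilon^2)\le2\gamma_n ,
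\]
and \eqref{eq:ucb} follows. \qed

\subsection{Information gain from principal minors}
\label{app:gain}

A Mat\'ern kernel has the form
$k_{\cD}(x,x')=\int_{\R^D}e^{i\omega^\top(x-x')}s(\omega)\,d\omega$ with
$s(\omega)\propto(2\nu+\|\Lambda\omega\|^2)^{-\nu-D/2}$, where $\Lambda$ is the
diagonal matrix of positive lengthscales \citep[Section~4.2.1]{rw}. We need only
the consequence $0\le s(\omega)\le A\|\omega\|^{-2\nu-D}$ for a constant $A$. Put
$\alpha=2\nu/\rho$.

\begin{lemma}[Factorial decay of Gram determinants]
\label{lem:minors}
Under (A6$'$) and (A7), there is a constant $C$ such that
$\det K(x_{1:m})\le C^m/(m!)^\alpha$ for all $m\ge0$ and $x_1,\dots,x_m\in\cM$.
\end{lemma}

\begin{proof}
Let $f\sim\mathcal{GP}(0,k_{\cD})$. By \eqref{eq:gram} and induction on $m$, it
suffices to find, after reordering the points, real numbers $c_j$ with
\begin{equation}
\label{eq:goal}
  c_1=1,\qquad \Var\Big(\sum_jc_jf(x_j)\Big)\le Cm^{-\alpha}.
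\end{equation}
Let $q=\lfloor\nu\rfloor$ and $Q=\binom{q+D}{D}+1$, so that the polynomials of
degree at most $q$ on $\R^D$ form a space of dimension $Q-1$. If $m<Q$, take
$c_j=0$ for $j\ge2$. Then \eqref{eq:goal} holds for any $C\ge\kappa Q^\alpha$.

If $m\ge Q$, put $h=H(Q/m)^{1/\rho}$. By (A6$'$), at most $m/Q$ sets of diameter at
most $h$ cover $\cM$. One of them contains $Q$ of the points, say $x_1,\dots,x_Q$.
Counting dimensions gives a nonzero $c\in\R^Q$ with $\sum_{j\le Q}c_jP(x_j)=0$ for
every polynomial $P$ of degree at most $q$. Divide $c$ by an entry of largest
modulus and reorder, so that $c_1=1$ and all $|c_j|\le1$. Set $c_j=0$ for $j>Q$,
and let
\[
  F(\omega)=\sum_{j\le Q}c_je^{i\omega^\top(x_j-x_1)}.
\]
Clearly $|F|\le Q$. For real $u$, the Taylor polynomial of $e^{iu}$ of degree $q$
has error at most $|u|^{q+1}$. These polynomials cancel in $F$, so also
$|F(\omega)|\le Q(h\|\omega\|)^{q+1}$. Substituting $\xi=h\omega$, we get
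\[
  \Var\Big(\sum_jc_jf(x_j)\Big)=\int_{\R^D}|F(\omega)|^2s(\omega)\,d\omega
  \le AQ^2J\,h^{2\nu},
  \qquad
  J=\int_{\R^D}\frac{\min\{1,\|\xi\|\}^{2q+2}}{\|\xi\|^{2\nu+D}}\,d\xi .
\]
The integral $J$ is finite because $0<2\nu<2q+2$. Since
$h^{2\nu}=H^{2\nu}Q^\alpha m^{-\alpha}$, \eqref{eq:goal} holds in both cases with
$C=Q^\alpha\max\{\kappa,AQ^2JH^{2\nu}\}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gain}]
Fix $x_{1:n}\in\cM^n$ and put $z=(Cn/\sigma_\epsilon^2)^{1/(1+\alpha)}$. Expand the
determinant by multilinearity in its columns, and use Lemma~\ref{lem:minors} with
$\binom nm\le n^m/m!$:
\begin{equation}
\label{eq:series}
\begin{aligned}
  \det\big(I+\sigma_\epsilon^{-2}K(x_{1:n})\big)
  &=\sum_{S\subseteq\{1,\dots,n\}}\sigma_\epsilon^{-2|S|}\det K(x_S)\\
  &\le\sum_{m\ge0}\Big(\frac{z^m}{m!}\Big)^{1+\alpha}
  \le\Big(\sum_{m\ge0}\frac{z^m}{m!}\Big)^{1+\alpha}=e^{(1+\alpha)z}.
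\end{aligned}
\end{equation}
Thus $\gamma_n\le(1+\alpha)z/2$. This is \eqref{eq:gain}, as
$1+\alpha=(2\nu+\rho)/\rho$.
\end{proof}

\subsection{Search spaces satisfying the covering condition}
\label{app:cover}

Let $\rho\ge1$ be an integer, and suppose that $\cM$ lies in the union of $N$
Lipschitz images of $[0,1]^\rho$. A compact $\rho$-dimensional $C^1$ submanifold,
with or without boundary, has this property because finitely many closed coordinate
cubes cover it. So does any bounded subset of $\R^D$, with $\rho=D$.

Choose a common Lipschitz constant $L_0>\operatorname{diam}\cM$ for the sup norm on
the cube. For $h\le L_0$, cutting each cube into $\lceil L_0/h\rceil^\rho$ equal
subcubes covers $\cM$ by at most $N(2L_0/h)^\rho$ sets of diameter at most $h$. For
$h>L_0$, one set is enough. Hence (A6$'$) holds with $H=2L_0N^{1/\rho}$.

In the degenerate case of a compact manifold of dimension $0$, the set $\cM$ is
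finite. The minors in \eqref{eq:series} of order greater than $|\cM|$ then vanish,
so $\gamma_n=O(\log n)$, and \eqref{eq:ucb} gives the corresponding rate
$\widetilde O(n^{-1/2})$.

\end{document}
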